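# The Exact Worst-Case Rate of a Prediction-Correction Eigenvalue Method with Optimally Chosen Time Steps

Claude

*Autonomous unpublished manuscript*

This paper determines how much the choice of time steps can accelerate the prediction-correction method of Luo, Lin, and Wu for the smallest eigenvalue of a symmetric definite pencil $(A,B)$. The steps may be chosen with full knowledge of the pencil and the starting vector. First, if $\operatorname{cond}(B)\le\kappa$, then from almost every starting vector $N$ suitable steps multiply the eigenvalue error by at most $E_N(\kappa)+\varepsilon$. Here $\varepsilon>0$ is arbitrary and $E_N$ is given explicitly by Chebyshev polynomials. Second, tridiagonal pencils of large dimension are constructed on which, with probability near one over a random start, no sequence of $N$ real time steps achieves a factor below $E_N(\kappa)-\varepsilon$. Consequently, the best dimension-independent rate is asymptotic to $\sqrt{\kappa}\,(\ln\kappa/N)^N$, and a fixed error reduction takes $\log_2\kappa+O(1)$ steps in the worst case. Finally, the steps proposed for cubic local convergence are shown to give order exactly two when the smallest eigenvalue is simple and its eigenvector is not an eigenvector of $B$.

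## 1. Introduction

The lowest vibration frequency of a structure is determined by the smallest eigenvalue $\lambda^*$ of $Ax=\lambda Bx$, where $A$ and $B$ are real symmetric $n\times n$ matrices and $B$ is positive definite. Building on the continuous method of Gao, Golub, and Liao [2], Luo, Lin, and Wu [1] proposed to compute $\lambda^*$ by the iteration

$$
\bigl(I+\Delta t_k(A-\lambda_kB)\bigr)x^P_{k+1}=x_k,\qquad
x_{k+1}=\frac{x^P_{k+1}}{\|B^{1/2}x^P_{k+1}\|},\qquad
\lambda_k=\frac{x_k^TAx_k}{x_k^TBx_k}. \tag{1}
$$

They select $\Delta t_k$ by a rule of trust-region type and state a local superlinear convergence theorem. They also remark that a better rule makes the convergence cubic [1, Theorem 2 and Remark 3]. We ask what the best possible rule achieves, when it may use all of $A$, $B$, and $x_0$ at no cost.

Let $U_j$ be the Chebyshev polynomials of the second kind. For $N\ge1$ and $\kappa>1$, define

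$$
E_N(\kappa)=\frac1{U_N(\xi)^2},\quad\text{where }\ \xi>\cos\frac{\pi}{N+2}\ \text{ solves }\ (2\xi)^{N+1}=\kappa\,U_{N+1}(\xi). \tag{2}
$$

Our main result, which combines Theorems 5 and 9, is the identity

$$
\sup_{(A,B)}\ \operatorname*{ess\,sup}_{x_0}\ \inf_{\Delta t_0,\dots,\Delta t_{N-1}}\ \frac{\lambda_N-\lambda^*}{\lambda_0-\lambda^*}=E_N(\kappa). \tag{3}
$$

The supremum is over pencils of all dimensions with $\operatorname{cond}(B)\le\kappa$ and $A$ not a multiple of $B$. The infimum is over all real steps for which the linear systems in (1) are nonsingular.

The upper bound rests on a link with Dinkelbach's method [3], known in matrix computations as the trace ratio iteration [7]. Its superlinear convergence is due to Schaible [4], and the one-step inequality that we use is Radzik's [5]; see also [6, Lemma 3.1]. Accelerated variants [6, 8] and minimax root-finding rates [9] concern other choices of the multiplier, with each subproblem solved exactly. These results give no lower bound for (1), since one step of (1) with an indefinite matrix can do much better than many Dinkelbach steps.

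Our main contribution is a pencil on which no such shortcut exists. Query lower bounds for eigenvalue problems [10, 11] concern matrix-vector products with an unknown matrix, whereas here the matrix is known and linear systems are solved. The classical tridiagonal examples of convex optimization [12] rely on information moving one coordinate per step, which fails for an implicit step. We use instead the classical fact that a Jacobi operator with eventually constant coefficients has no eigenvalue in its continuous spectrum [13].

Section 2 solves the extremal problem behind (2). Section 3 gives time steps that attain (3), and Section 4 constructs the matching pencils. Section 5 treats the local order for a fixed pencil. All arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2. The Iteration and an Extremal Problem

We write

$$
R(x)=\frac{x^TAx}{x^TBx},\qquad T(\lambda)=A-\lambda B .
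$$

Only the directions of the iterates affect $\lambda_k$, so in Sections 3 and 4 we scale them to have $\|x_k\|=1$. A sequence of real time steps is *admissible* if every matrix $I+\Delta t_kT(\lambda_k)$ is nonsingular. It is *definite* if every step is positive and every such matrix is positive definite. A rejected trial step in [1] has the same effect as $\Delta t_k=0$, so rules with rejections are included.

We have $U_{-1}=0$, $U_0=1$, and

$$
U_{j+1}+U_{j-1}=2\xi U_j,\qquad U_j^2-U_{j-1}U_{j+1}=1,\qquad U_j(\cos\theta)=\frac{\sin (j+1)\theta}{\sin\theta}. \tag{4}
$$

The quotient $U_{N+1}(\xi)/(2\xi)^{N+1}$ is the product of $1-z^2/\xi^2$ over the positive zeros $z$ of $U_{N+1}$. It therefore increases strictly from $0$ to $1$ on $(\cos\frac{\pi}{N+2},\infty)$. Hence (2) defines a continuous function of $\kappa$, and $U_j(\xi)>0$ for $0\le j\le N+1$. For instance,

$$
E_1(\kappa)=1-\frac1\kappa,\qquad E_2(\kappa)=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2 .
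$$

**Property 1.** *For $N\ge1$ and $\kappa>1$,*

$$
E_N(\kappa)=\max\Bigl\{\frac{s_N}{s_0+\dots+s_N}:\ s_j>0,\ \ \prod_{j=0}^{N-1}\Bigl(1+\frac{s_{j+1}}{s_j}\Bigr)\le\kappa\Bigr\}, \tag{5}
$$

*and the maximum is attained with equality in the constraint.*

*Proof.* Take $\xi$ from (2), write $U_j=U_j(\xi)$, and put $s_j^*=1/(U_jU_{j+1})$. By (4),

$$
s_j^*+s_{j+1}^*=\frac{2\xi}{U_jU_{j+2}},\qquad s_j^*=\frac{U_j}{U_{j+1}}-\frac{U_{j-1}}{U_j}.
$$

Thus $1+s^*_{j+1}/s^*_j=2\xi U_{j+1}/U_{j+2}$, and the product in (5) equals $(2\xi)^{N+1}/U_{N+1}=\kappa$. The sum of the $s_j^*$ is $S=U_N/U_{N+1}$, so $s_N^*/S=E_N(\kappa)$.

To prove optimality, let

$$
F(s)=\ln\sum_{j=0}^Ns_j-\ln s_N,\qquad G(s)=\sum_{j=0}^{N-1}\bigl(\ln(s_j+s_{j+1})-\ln s_j\bigr).
$$

Both functions are invariant under scaling and convex in the variables $\ln s_j$. At $s^*$, for $0\le j<N$, we have $\partial F/\partial s_j=1/S$ and

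$$
\frac{\partial G}{\partial s_j}=\frac{U_{j-1}U_{j+1}+U_jU_{j+2}}{2\xi}-U_jU_{j+1}=\frac{U_{j-1}U_{j+1}-U_j^2}{2\xi}=-\frac1{2\xi}.
$$

These partial derivatives of $F+(2\xi/S)G$ therefore vanish, and the remaining one vanishes by scale invariance. By convexity, $s^*$ minimizes $F+(2\xi/S)G$ globally. Hence $G(s)\le G(s^*)$ implies $F(s)\ge F(s^*)$. $\square$

By (5), $E_N(\kappa)$ is nondecreasing in $\kappa$. It is nonincreasing in $N$, as one sees by deleting $s_0$ from a feasible sequence.

**Corollary 2.** *(a) For fixed $\kappa>1$, $E_N(\kappa)\sim\sqrt\kappa\,(\ln\kappa/N)^N$ as $N\to\infty$.*

*(b) If $N\to\infty$ and $2^{N+1}/\kappa\to t\in(0,\infty)$, then $E_N(\kappa)\to(1+t)^{-2}$. In particular, for fixed $\varepsilon\in(0,1)$, the least $N$ with $E_N(\kappa)\le\varepsilon$ is $\log_2\kappa+O(1)$ as $\kappa\to\infty$.*

*Proof.* (a) Let $q=\kappa^{1/N}-1$. The sequence $s_j=q^j$ is feasible in (5). For every feasible sequence, Jensen's inequality for $\ln(1+e^u)$ gives $s_N/s_0\le q^N$. Therefore

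$$
\frac{q^N}{1+q+\dots+q^N}\le E_N(\kappa)\le q^N .
$$

Since $q=(\ln\kappa/N)\,\kappa^{1/(2N)}(1+O(N^{-2}))$, the claim follows.

(b) Fix $u>0$ and take $\xi=\cos\theta$ with $\theta=\pi/(N+2+u)$. Then $\xi^{N+1}\to1$, $U_{N+1}(\xi)\to u$, and $U_N(\xi)\to1+u$. For the corresponding $\kappa$ in (2), we get $2^{N+1}/\kappa\to u$ and $E_N(\kappa)\to(1+u)^{-2}$. Apply this with $u$ on either side of $t$ and use monotonicity. $\square$

## 3. An Optimal Time-Stepping Strategy

Let $\mu(\lambda)$ be the smallest eigenvalue of the matrix $T(\lambda)$, and let $V(\lambda)$ be its eigenspace. We have $\mu(\lambda^*)=0$ and $\mu(\lambda)<0$ for $\lambda>\lambda^*$. With $h=1/\Delta t_k$, a step of (1) acts on directions as

$$
\Phi_h(x)=\bigl(hI+T(R(x))\bigr)^{-1}x ,
$$

and it is definite exactly when $h>-\mu(\lambda_k)$.

The strategy is to take almost the longest definite step. If $x_k\not\perp V(\lambda_k)$, then as $h\downarrow-\mu(\lambda_k)$ the direction of $\Phi_h(x_k)$ tends to that of the projection of $x_k$ onto $V(\lambda_k)$. The limiting iteration is

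$$
x_{k+1}\in V(\lambda_k),\qquad\|x_{k+1}\|=1,\qquad\lambda_{k+1}=R(x_{k+1}), \tag{6}
$$

which is Dinkelbach's method for minimizing $R$ on the Euclidean unit sphere.

**Lemma 3.** *If $\operatorname{cond}(B)\le\kappa$ and $\lambda_0\ge\lambda^*$, every sequence (6) satisfies $\lambda_N-\lambda^*\le E_N(\kappa)(\lambda_0-\lambda^*)$.*

*Proof.* We may assume $\lambda_N>\lambda^*$, and then $\lambda_0>\dots>\lambda_N$. Replace $x_{N+1}$ by a unit eigenvector of the pencil for $\lambda^*$, so that $\lambda_{N+1}=\lambda^*$. For $0\le j\le N$, put $s_j=\lambda_j-\lambda_{j+1}>0$ and $g_j=x_{j+1}^TBx_{j+1}$. For $j<N$, the minimizing property of $x_{j+1}$ gives Radzik's inequality in the form

$$
-g_js_j=x_{j+1}^TT(\lambda_j)x_{j+1}\le x_{j+2}^TT(\lambda_j)x_{j+2}=-g_{j+1}(s_j+s_{j+1}).
$$

Hence $\prod_{j<N}(1+s_{j+1}/s_j)\le g_0/g_N\le\kappa$, and Property 1 applies. $\square$

It remains to ensure that $x_k\not\perp V(\lambda_k)$. We use the following standard fact [16, Chapter 4]: if all fibers of a semialgebraic map have dimension at most $d$, then the dimension of its domain exceeds that of its image by at most $d$.

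**Lemma 4.** *Suppose that $A$ is not a multiple of $B$. For almost every $x_0$, all iterates generated by admissible nonzero rational time steps satisfy $x_k\not\perp V(\lambda_k)$.*

*Proof.* The set $Z=\{x\ne0:x\perp V(R(x))\}$ is a semialgebraic cone. Consider the fibers of $R:Z\to\mathbb R$. If $T(\lambda)$ is nonsingular, the form $x^TT(\lambda)x$ is nondegenerate on the proper invariant subspace $V(\lambda)^\perp$, so the fiber over $\lambda$ has dimension at most $n-2$. For the finitely many other $\lambda$, the fiber has dimension at most $n-1$ because $T(\lambda)\ne0$. Thus $\dim Z\le n-1$.

If $\Phi_h(x)=y$ and $\lambda=R(x)$, then $x=(hI+T(\lambda))y$ and

$$
y^T(hI+T(\lambda))\,T(\lambda)\,(hI+T(\lambda))y=0 .
$$

This is a cubic equation in $\lambda$ with leading coefficient $-y^TB^3y\ne0$. So the semialgebraic map $\Phi_h$ has finite fibers. Every preimage of $Z$ under a finite composition of such maps therefore has dimension at most $n-1$. Rational steps give countably many compositions, and the union of these preimages is a cone of measure zero. $\square$

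**Theorem 5.** *Let $N\ge1$ and $\kappa>1$. Suppose that $\operatorname{cond}(B)\le\kappa$ and that $A$ is not a multiple of $B$. For almost every $x_0$ and every $\varepsilon>0$, there is a definite sequence of time steps for which*

$$
\lambda_N-\lambda^*\le(E_N(\kappa)+\varepsilon)(\lambda_0-\lambda^*).
$$

*Proof.* Take $x_0$ as in Lemma 4, with $\lambda_0>\lambda^*$. For every $\tau>0$, we can choose rational numbers $h_k>-\mu(\lambda_k)$ successively so that

$$
x_{k+1}^TT(\lambda_k)x_{k+1}\le\mu(\lambda_k)+\tau,\qquad0\le k<N .
$$

Let $\tau\to0$ along a sequence for which $x_1,\dots,x_N$ converge. Since $R$ and $\mu$ are continuous, the limits satisfy (6). Lemma 3 gives the result. $\square$

The theorem counts accepted steps. It does not charge for locating $\mu(\lambda_k)$.

## 4. A Lower Bound for All Time Steps

Fix $\kappa'\in(1,\kappa)$. Let $s_0,\dots,s_N$ be the maximizer in Property 1 for $\kappa'$, scaled to have sum $1$. Define

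$$
\ell_j=s_j+\dots+s_N,\qquad \ell_{N+1}=0,\qquad g_N=1,\qquad
g_j=\Bigl(\frac{\kappa}{\kappa'}\Bigr)^{1/N}\Bigl(1+\frac{s_{j+1}}{s_j}\Bigr)g_{j+1}.
$$

Then $1=\ell_0>\dots>\ell_N=E_N(\kappa')$ and $\kappa=g_0>\dots>g_N=1$.

Put $f_j(\lambda)=g_j(\ell_{j+1}-\lambda)$. For $j<N$, the difference $f_j-f_{j+1}$ is decreasing in $\lambda$, and

$$
f_j(\ell_j)=-g_js_j<-g_{j+1}(s_j+s_{j+1})=f_{j+1}(\ell_j).
$$

Hence every sufficiently small $\sigma\in(0,\ell_N/2)$ satisfies

$$
f_k(\lambda)<f_{k+1}(\lambda)<\dots<f_N(\lambda)\qquad\text{for }\lambda\ge\ell_k-\sigma,\quad0\le k<N. \tag{7}
$$

Fix such a $\sigma$. Our aim is to force $\lambda_k\ge\ell_k-\sigma$ for every $k\le N$. For definite steps, dimension $N+2$ is enough.

**Example 6.** Index the coordinates by $j=-1,0,\dots,N$, set $g_{-1}=\kappa$, and take $B=\operatorname{diag}(g_j)$ and $A=\operatorname{diag}(g_j\ell_{j+1})$. Then $\lambda^*=0$ and $\lambda_0\le1$. Suppose that $x_{k+1}$ is a multiple of $\varphi_k(T(\lambda_k))x_k$, where $\varphi_k$ is positive and nonincreasing on the spectrum of $T(\lambda_k)$. This covers definite steps of (1), and also exact integration of $\dot x=-T(\lambda_k)x$ over any positive time.

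Choose $\tau\in(0,1)$ with $\kappa\tau^2/(1-\tau^2)\le\sigma$. Consider the condition

$$
|x_k(j+1)|<\tau|x_k(j)|\qquad(k-1\le j<N), \tag{8}
$$

which for $k=0$ defines a nonempty open set of starting vectors. If (8) holds, the coordinates $j\ge k$ of $x_k$ have squared norm at most $\tau^2/(1-\tau^2)$. The other coordinates have $A_{jj}\ge\ell_kB_{jj}$. Thus $x_k^TT(\ell_k)x_k\ge-\sigma$, and so $\lambda_k\ge\ell_k-\sigma$. By (7) and the monotonicity of $\varphi_k$, condition (8) then holds for $k+1$. By induction, $\lambda_N-\lambda^*\ge(E_N(\kappa')-\sigma)(\lambda_0-\lambda^*)$.

A single indefinite step defeats this example. If $-1/\Delta t_0$ is close to the simple eigenvalue $f_N(\lambda_0)$ of $T(\lambda_0)$, then $x_1$ is close to the desired eigenvector. To exclude such steps, we replace the coordinates by long chains and join them end to end.

Partition $\{1,\dots,n\}$ into consecutive blocks $J_N,J_{N-1},\dots,J_0$, in this order, of lengths $m_N,\dots,m_0$. For $i\in J_j$, set

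$$
B_{ii}=g_j,\qquad A_{ii}=\frac{g_j(L+\ell_{j+1})}2,\qquad a_i=\frac{g_j(L-\ell_{j+1})}4,\qquad\text{where }L=2-\ell_1\in(1,2). \tag{9}
$$

Let $A_{i,i+1}=A_{i+1,i}=-\min\{a_i,a_{i+1}\}$, and let all other entries vanish. These are the stiffness and mass matrices of a chain of masses and springs.

Let $D$ be diagonal with $D_{ii}=g_j\ell_{j+1}$ for $i\in J_j$. Both $A-D$ and $LB-A$ have diagonal entries $2a_i$ and are diagonally dominant. Consequently,

$$
0\preceq D\preceq A\preceq LB. \tag{10}
$$

In particular, $0\le R(x)\le L$. Testing $R$ on the indicator vector of $J_N$ gives

$$
0\le\lambda^*\le\frac{L}{2m_N}\le\frac1{m_N}. \tag{11}
$$

For $0\le k<N$, let $P_k$ be the coordinate projection onto $J_N\cup\dots\cup J_{k+1}$. The diagonal entries of $D-\ell_{k+1}B$ are at least $-\kappa$ on these blocks and nonnegative elsewhere. Since $B\succeq I$, it follows from (10) that

$$
R(x)\ge\ell_{k+1}-\kappa\|P_kx\|^2\qquad\text{for }\|x\|=1. \tag{12}
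$$

We must therefore keep $P_kx_{k+1}$ small. Consider first the limit in which $m_N,\dots,m_{k+1}$ are finite, $J_k$ is infinite, and there are no further blocks. The same formulas define bounded symmetric operators $\bar A,\bar B,\bar D$ on square-summable sequences, and (10) still holds.

**Lemma 7.** *For $0\le k<N$ and $\ell_k-\sigma\le\lambda\le L$, the operator $\bar T(\lambda)=\bar A-\lambda\bar B$ has no eigenvalue.*

*Proof.* Only blocks $J_j$ with $j\ge k$ occur. Hence (7) and (10) give

$$
f_k(\lambda)I\preceq\bar D-\lambda\bar B\preceq\bar T(\lambda)\preceq(L-\lambda)\bar B\preceq g_k(L-\lambda)I .
$$

Let $c$ and $-a$ be the diagonal and off-diagonal entries of $\bar T(\lambda)$ within $J_k$. By (9), the two outer bounds are $(c-2a)I$ and $(c+2a)I$. Any eigenvalue $\nu$ thus satisfies $c-\nu=2a\cos\theta$ for some real $\theta$.

For all large $i$, a corresponding eigenvector obeys $y_{i-1}+y_{i+1}=2\cos\theta\,y_i$. The solutions are $\alpha\cos i\theta+\beta\sin i\theta$, or $(\pm1)^i(\alpha+\beta i)$ when $\cos\theta=\pm1$. None is square-summable unless it vanishes. So $y_i=0$ for all large $i$. All entries next to the diagonal are nonzero, and back substitution gives $y=0$. $\square$

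The next lemma transfers this to long finite chains, uniformly in the time steps.

**Lemma 8.** *Fix $0\le k<N$ and $m_N,\dots,m_{k+1}$. There is an integer $M_k$ with the following property. Let $m_k\ge M_k$, let the lengths $m_j$ with $j<k$ be arbitrary, and let $x_0$ be a unit vector with $\|x_0\|_\infty\le1/M_k$. For every admissible sequence of time steps,*

$$
\lambda_0,\dots,\lambda_k\ge\ell_k-\sigma\quad\Longrightarrow\quad\lambda_{k+1}\ge\ell_{k+1}-\sigma .
$$

*Proof.* Suppose not. For every integer $M$, there is then a counterexample with $m_k\ge M$ and $\|x_0\|_\infty\le1/M$. By (12), each counterexample satisfies

$$
\|P_kx_{k+1}\|^2>\sigma/\kappa. \tag{13}
$$

Dividing the predictor equations by $(1+\Delta t_r^2)^{1/2}$, we can write them as

$$
\bigl(\alpha_rI+\beta_rT(\lambda_r)\bigr)x_{r+1}=c_rx_r,\qquad\alpha_r^2+\beta_r^2=1,\qquad0\le r\le k. \tag{14}
$$

By (10), $\lambda_r\in[\ell_k-\sigma,L]$ and $\|T(\lambda_r)\|\le2\kappa$. The iterates are unit vectors, so $|c_r|\le1+2\kappa$.

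Extend all vectors by zeros to infinite sequences. Along a subsequence of $M\to\infty$, the scalars $\alpha_r,\beta_r,c_r,\lambda_r$ converge, and $x_0,\dots,x_{k+1}$ converge coordinatewise. Denote the limits by bars. The limit vectors are square-summable by Fatou's lemma, and $\bar x_0=0$.

Each fixed row of (14) involves at most three coordinates of $x_{r+1}$. For large $M$, the corresponding rows of $A$ and $B$ agree with those of $\bar A$ and $\bar B$. Therefore

$$
\bigl(\bar\alpha_rI+\bar\beta_r\bar T(\bar\lambda_r)\bigr)\bar x_{r+1}=\bar c_r\bar x_r,\qquad0\le r\le k .
$$

The operator on the left is injective. This is clear if $\bar\beta_r=0$, and it follows from Lemma 7 otherwise. Hence $\bar x_1=\dots=\bar x_{k+1}=0$. Since $P_k$ involves a fixed finite set of coordinates, this contradicts (13). $\square$

**Theorem 9.** *Let $N\ge1$, $\kappa>1$, and $\varepsilon>0$. For every sufficiently large $n$, there are a symmetric tridiagonal matrix $A$ and a positive diagonal matrix $B$ of order $n$, with $\operatorname{cond}(B)=\kappa$, such that the following holds. If the direction of $x_0$ is uniformly distributed, then with probability at least $1-\varepsilon$, every admissible sequence of real time steps gives*

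$$
\lambda_N-\lambda^*\ge(E_N(\kappa)-\varepsilon)(\lambda_0-\lambda^*).
$$

*Proof.* By continuity of $E_N$, we can choose $\kappa'$ and then $\sigma$ so that

$$
\frac{E_N(\kappa')-2\sigma}{1+\sigma}\ge E_N(\kappa)-\varepsilon .
$$

Use the pencil (9) with $m_N=\lceil1/\sigma\rceil$. Choose $m_k=M_k$ successively for $k=N-1,\dots,1$. This determines $M_0$, and none of these numbers depends on $n$. Let $J_0$ contain the remaining indices, so that $m_0\ge M_0$ for large $n$.

Suppose that the unit vector $x_0$ satisfies

$$
\|x_0\|_\infty\le\min_{0\le k<N}\frac1{M_k},\qquad|R(x_0)-1|\le\sigma. \tag{15}
$$

Since $\ell_0=1$ and the $\ell_k$ decrease, Lemma 8 shows inductively that $\lambda_k\ge\ell_k-\sigma$ for $0\le k\le N$, whatever the steps are. By (11), $\lambda_N-\lambda^*\ge E_N(\kappa')-2\sigma>0$ and $0<\lambda_0-\lambda^*\le1+\sigma$. This gives the required inequality.

It remains to show that (15) has probability tending to one. Write $x_0=z/\|z\|$ with $z$ standard Gaussian. In probability, $\|z\|^2/n\to1$ and $\|z\|_\infty^2/n\to0$. The variables $z^TAz/n$ and $z^TBz/n$ have variance $O(1/n)$, because $\|A\|,\|B\|\le2\kappa$. Both means tend to $\kappa$, because $A_{ii}=B_{ii}=\kappa$ on $J_0$ and $m_0/n\to1$. Hence $R(x_0)\to1$ in probability. $\square$

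Theorems 5 and 9 prove (3). They also show that negative and indefinite steps bring no gain in the worst case.

*Remark 10.* For any fixed $d$, Theorem 9 remains true if up to $d$ predictor solves with arbitrary admissible steps are made between updates of the multiplier. The system (14) then has at most $d(k+1)$ equations, and only the numbers $M_k$ change.

*Remark 11.* For a positive definite matrix $W$, consider the predictor $(W+\Delta t_kT(\lambda_k))x^P_{k+1}=Wx_k$. The substitution $y=W^{1/2}x$ reduces it to (1) with mass matrix $W^{-1/2}BW^{-1/2}$. When $W=B$, one step with $1/\Delta t_0\downarrow\lambda_0-\lambda^*$ makes the error arbitrarily small for almost every $x_0$. The barrier (3) is thus caused by the use of $I$ in place of $B$ in the predictor.

## 5. Local Convergence Analysis

We now fix the pencil. The formula [1, (35)], on which the claim of cubic convergence rests, describes the predictor with $W=B$ rather than (1). In Rayleigh quotient iteration, modifying the right-hand side is known to cost an order of convergence [14, 15]. We show that positive time steps cannot in general recover it.

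Assume that $\lambda^*$ is simple, with Euclidean unit eigenvector $x^*$. Put

$$
K=T(\lambda^*),\qquad Q=I-x^*(x^*)^T,\qquad b=QBx^* .
$$

Suppose that $b\ne0$, that is, $x^*$ is not an eigenvector of $B$. Then $K$ has a unit eigenvector $w$ with $w^Tb>0$, and its eigenvalue $\omega$ is positive. We scale the iterates as $x_k=x^*+e_k$ with $e_k\perp x^*$, and write $h_k=1/\Delta t_k$. Near $x^*$, the error angle $\phi_k$ of [1] lies between two positive constant multiples of $\|e_k\|$.

**Theorem 12.** *Under these assumptions, there are $\varepsilon_0,c,C>0$, depending only on $A$, $B$, and $w$, such that the following statements hold for $\|e_0\|\le\varepsilon_0$ and every admissible sequence of positive time steps.*

*(a) $\|e_{k+1}\|\le\min\{1,\,C(h_k+\|e_k\|)\}\,\|e_k\|$ for all $k$.*

*(b) If $w^Te_0\ge0$, then $\|e_{k+1}\|\ge c\|e_k\|^2$ for all $k$.*

*(c) Without any sign condition, $\|e_{k+1}\|\ge c\|e_k\|^2$ whenever $h_k\le c\|e_k\|$.*

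*Proof.* Consider one step, with $e=e_k$ and $h=h_k$. The case $e=0$ is trivial, so let $0<\|e\|\le\varepsilon_0\le1$. Let $\gamma$ be the smallest positive eigenvalue of $K$. The number $\delta=\lambda_k-\lambda^*=e^TKe/(x_k^TBx_k)$ satisfies $c_1\|e\|^2\le\delta\le C_1\|e\|^2$ for some positive constants $c_1,C_1$.

The next iterate is a multiple of the solution $y$ of $(K+hI-\delta B)y=x^*+e$. Writing $y=tx^*+u$ with $u\perp x^*$, we obtain

$$
ht-\delta(x^*)^TBy=1,\qquad(K+hI)u=e+\delta QBy .
$$

Together these give

$$
(K+hI)u=hte+\delta\bigl(QBy-((x^*)^TBy)\,e\bigr).
$$

If $t=0$, then $u=y\ne0$ and $\gamma\|u\|\le2\delta\|B\|\|u\|$, which is impossible for small $\varepsilon_0$. Thus $e'=e_{k+1}=u/t$ is defined, and

$$
(K+hI)e'=he+\delta(b+\zeta),\qquad\|\zeta\|\le2\|B\|(\|e\|+\|e'\|). \tag{16}
$$

For small $\varepsilon_0$, taking norms yields $(\gamma/2+h)\|e'\|\le(h+C_2\|e\|)\|e\|$ for a constant $C_2$. Requiring $C_2\varepsilon_0\le\gamma/2$ proves (a), and all iterates stay in the neighborhood. Now $\|\zeta\|\le4\|B\|\varepsilon_0$, so we may also require $\|\zeta\|\le w^Tb/2$.

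For (b), suppose that $w^Te\ge0$. Multiplying (16) by $w^T$ gives

$$
(\omega+h)\,w^Te'\ge\tfrac12\delta\,w^Tb>0 .
$$

The sign condition therefore persists, and the claimed bound follows when $h\le1$. When $h>1$, (16) gives $(\|K\|+h)\|e'\|\ge h\|e\|-2\delta\|b\|\ge h\|e\|/2$ for small $\varepsilon_0$. Hence $\|e'\|\ge\|e\|/(2+2\|K\|)$, which is stronger than needed.

For (c), (16) gives

$$
(\|K\|+h)\|e'\|\ge\tfrac12\delta\|b\|-h\|e\|\ge\bigl(\tfrac12c_1\|b\|-c\bigr)\|e\|^2 .
$$

Since $h\le c$, the claim follows for small enough $c$. $\square$

*Remark 13.* By (a) and (c), the choice $1/\Delta t_k\approx\sin^2\phi_k$ of [1, Remark 3] gives local order exactly two whenever $b\ne0$. An example is

$$
A=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad x^*=\begin{bmatrix}1\\0\end{bmatrix},\qquad b=\begin{bmatrix}0\\1\end{bmatrix}.
$$

Part (a) does confirm local superlinear convergence whenever $\Delta t_k\to\infty$.

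*Remark 14.* Suppose that $K$ has simple eigenvalues and that $b$ has a nonzero component along each eigenvector orthogonal to $x^*$. Applying (b) to each of them covers all small initial errors outside one of the $2^{n-1}$ orthants. Some exception is unavoidable. For $n=2$ and small $e_0$ with $w^Te_0<0$, the positive step with $h_0=(\lambda_0-\lambda^*)\bigl((x^*)^TBx^*+\|b\|/\|e_0\|\bigr)$ reaches $x^*$ exactly.

## 6. Conclusions

The best worst-case error factor that $N$ time steps can give the iteration (1), over all dimensions and apart from null sets of starting vectors, is $E_N(\kappa)$. It is approached by taking almost the longest step that keeps the predictor positive definite. Chains of masses and springs show that no other rule does better. Near a simple smallest eigenvalue whose eigenvector is not an eigenvector of $B$, no positive steps give order above two on half of a neighborhood.

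Two questions remain open. Lemma 8 is proved by compactness, so it gives no explicit dimension for Theorem 9, although dimension $N+2$ suffices for definite steps on an open set of starts. Also, Luo, Lin, and Wu ask whether a second-order pseudo-transient method would perform better. Example 6 and Remark 10 rule out a worst-case gain from positive nonincreasing filters or from a bounded number of Euler solves with a frozen multiplier. They do not cover general Rosenbrock methods.
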